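# How Many Added Examples Does Structural Recursion Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Extensional systems learn a recursive program by asking the user for the value of every recursive call. We determine how many values are necessary, up to a constant factor in the exponent, for programs that recurse on the immediate subterms of lists or binary trees of size $T$. If the unknown recursion step belongs to a class of graph dimension $d$, then $\tilde O(d)\cdot 2^{O(\sqrt{\log T})}$ examples and queries suffice for PAC learning with constant accuracy and confidence. The learner outputs a vote of step functions, and runs in polynomial time given a consistency oracle for single steps. For some classes, every learner needs $d\cdot 2^{\Omega(\sqrt{\log T})}$ values, whatever its running time and its choice of queries. When the unknown part is a guard selecting one of two clauses, the worst-case cost is $O(\log T)$, $2^{\Theta(\sqrt{\log T})}$ or infinite, according to the Littlestone and VC dimensions of the guard class. Without structural recursion, a single threshold guard can require $\Omega(T)$ values.

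## 1 Introduction

The FILP system [Bergadano and Gunetti, 1993] evaluates recursive calls extensionally, by looking them up among the examples. This is sound only if the examples are closed under recursive calls, and FILP closes them by querying the user. Later synthesizers rely on the same device, under the name of trace completeness [Albarghouthi *et al.*, 2013; Osera and Zdancewic, 2015]. One example of size $T$ can then cost the user about $T$ answers.

Bergadano and Gunetti noticed that some of these answers are superfluous. They expected that avoiding them would mean abandoning extensional evaluation, possibly at the price of backtracking. We ask how many answers are really needed, for any method.

For a finite hypothesis space, classical tools already give a small bound. Divide-and-query debugging [Shapiro, 1983] locates a wrong step with $O(\log T)$ queries, and a mistake-bounded learner [Littlestone, 1988] needs few such corrections. This argument fails as soon as a clause compares a number with an unknown real constant, because such tests have no finite mistake bound.

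The best result we know for general classes is due to Rajaraman *et al.* [2026, Theorem 2.7]. They treat semiautomata, that is, recursion on lists. By recursively splitting the input and boosting at each level, they obtain a bound of the form $d\cdot 2^{O(\sqrt{\log T\,\log\log T})}$. It is natural to suspect that the true dependence on $T$ is polylogarithmic. We show that it is not, and we determine its order.

Our results concern *structural* programs, whose recursive calls are on the immediate subterms of a list or binary tree, and a user who answers correctly.

- **Upper bound** (Theorems 1 and 2). For step classes of graph dimension $d$, the user needs to supply $\tilde O(d)\cdot 2^{O(\sqrt{\log T})}$ values. This removes the $\log\log T$ from the exponent and covers trees. All queries are subterms of the examples, and the procedure never backtracks.
- **Lower bound** (Theorem 3). There are classes of dimension at most $d$ for which $d\cdot 2^{\Omega(\sqrt{\log T})}$ values are necessary. The hard programs are semiautomata, and the learner may start them in any state. We know of no earlier lower bound of this order for this problem.
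- **Classification** (Theorem 4). Suppose that the unknown part is a guard from a fixed class, and take the worst case over the known part of the program. Then the cost is $O(\log T)$, $2^{\Theta(\sqrt{\log T})}$ or infinite. Nothing lies between the first two rates.

The recursive splitting in Section 2 is the idea of Rajaraman *et al.* What we change is the invariant. We keep the error small at every level, so that one majority of three [Schapire, 1990] replaces a full run of boosting. The hard program of Section 3 repeats subcomputations in the manner of Savitch [1970], and it masks its output so that binary search cannot find the informative calls.

## 2 The Learning Procedure

Logarithms are in base 2 unless written $\ln$. We make the usual measurability assumptions.

### 2.1 Structural programs and their guards

Inputs are ground terms whose symbols have arity at most two. The size of a term is its number of nodes. A list is a term with one unary symbol for each possible element.

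**Definition 1:** A *step* is a symbol $\sigma$ together with one value for each of its arguments. A *step function* $\pi$ maps steps to values. It defines the *structural program*
$$f_\pi(\sigma(t_1,\dots,t_k))=\pi(\sigma,f_\pi(t_1),\dots,f_\pi(t_k)).$$
The *graph dimension* [Natarajan, 1989] of a class $\Pi$ of step functions is the largest $d$ for which there are steps $s_1,\dots,s_d$ and values $y_1,\dots,y_d$ such that every subset of $\{1,\dots,d\}$ has the form $\{i:\pi(s_i)=y_i\}$ with $\pi\in\Pi$. ■

Values are arbitrary. Several predicates that recurse on the same argument can be treated as one predicate with a tuple of outputs.

In the simplest case, the only unknown is the test that chooses between two clauses. For instance:

*total*([],0).
*total*([H|T],Y) :- *total*(T,W), *sum*(H,W,Z), *g*(Z), *assign*(Z,Y).
*total*([H|T],Y) :- *total*(T,W), *sum*(H,W,Z), not *g*(Z), *assign*(0,Y).

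Here *g* is applied to a value that depends on its own earlier outcomes.

**Definition 2:** Let $H$ be a class of Boolean functions, called *guards*. A *scheme* consists of three known functions $\mathrm{test},\mathrm{out}_0,\mathrm{out}_1$ on steps. It turns a guard $g\in H$ into the step function
$$\pi_g(s)=\mathrm{out}_{g(\mathrm{test}(s))}(s).$$ ■

For fixed $s$ and $y$, the truth of $\pi_g(s)=y$ is constant, or equals $g(\mathrm{test}(s))$, or equals its negation. Hence the graph dimension of $\{\pi_g:g\in H\}$ is at most the VC dimension of $H$.

The learner knows $\Pi$ and $T$, and the target is $f=f_\pi$ for some unknown $\pi\in\Pi$. An *example* is a pair $(t,f(t))$, with $t$ drawn from a distribution on terms of size at most $T$. A *query* asks for $f(t)$ on any term $t$.

The learner is $(\varepsilon,\delta)$-*correct* if, for every target and distribution, with probability at least $1-\delta$ it outputs a function that differs from $f$ with probability at most $\varepsilon$. Its *cost* is the largest number of examples plus queries that it uses.

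### 2.2 Between extensional and intensional evaluation

**Definition 3:** A *block* is a connected set of nodes of a term. Its *holes* are the children of its nodes that lie outside it. The *true value* of a node is the value of $f$ on the subterm at that node. A *predictor* maps the shape and symbols of a block, with values for its holes, to a value. It is *right* on the block if it returns the true value of the top node when it is given the true values of the holes. ■

Extensional evaluation checks a hypothesis on blocks of one node. Intensional evaluation checks it on the whole term. We use the intermediate sizes as well. Fix an integer $\beta\ge2$, and say that a block has *level* $j$ if it has at most $\beta^j$ nodes.

**Lemma 1:** For $j\ge1$, a block of level $j$ can be partitioned into at most $3\beta$ blocks of level $j-1$, in a way that depends only on its shape.

*Proof*
Let $\kappa=\lceil\beta^{j-1}/2\rceil$ and visit the block bottom-up. Whenever the current node and its remaining descendants in the block number at least $\kappa$, remove them as one piece. Each child contributes at most $\kappa-1$ nodes, so a piece has at most $2\kappa-1\le\beta^{j-1}$ nodes. What remains at the end, if anything, is one piece with fewer than $\kappa$ nodes. There are at most $\beta^j/\kappa+1\le3\beta$ pieces. ■

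We call these the *pieces* of the block. A predictor $p$ for level $j-1$ gives a predictor $p^\uparrow$ for level $j$, which applies $p$ to the pieces bottom-up and passes the results into the holes. By induction on the pieces:

(E) If $p$ is right on every piece of a block, then $p^\uparrow$ is right on the block.

Call a block *labeled* if the true values of its top node and of its holes are known. An example is a labeled block without holes. Querying the top nodes of the pieces of a labeled block makes all its pieces labeled, at a cost of at most $3\beta$ queries.

The *vote* of several predictors returns the value given by more than half of them, or the first predictor's value if there is none.

### 2.3 Completing only a few of the examples

Let $\Pi$ have graph dimension at most $d$, where $d\ge1$. Let *fit* be a fixed deterministic function which, given steps with their true values, returns a member of $\Pi$ that agrees with them. This is the consistency oracle.

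Suppose that $M$ examples of size at most $T$ are given, where $T\ge2$. Put
$$h=\lceil\sqrt{\log T}\rceil,\qquad \beta=2^h,\qquad \eta=\frac1{30\beta},\qquad N=MT,$$
$$R=5\lceil\log(M+1)\rceil,\qquad \gamma=\frac{\delta}{3^{h+1}R},$$
$$n_0=\left\lceil\frac{d\ln(N+1)+\ln(1/\gamma)}{\eta}\right\rceil,\qquad
n_j=\left\lceil\frac{8\,(3^jn_0\ln N+\ln(1/\gamma))}{\eta}\right\rceil\quad(j\ge1).$$
Every example has level $h$, because $\beta^h\ge T$.

The procedure below receives a distribution $\mu$ on labeled blocks of level $j$ taken from the examples. Its goal is a predictor that is wrong with $\mu$-probability at most $\eta$.

```
learn(j, μ):
  draw n_j blocks independently from μ
  if j = 0 then return fit(the drawn steps)
  query the top nodes of all their pieces
  U  ← the multiset of these pieces
  p1 ← learn(j-1, unif(U))
  E1 ← the members of U on which p1 is wrong
  p2 ← learn(j-1, ½ unif(U) + ½ unif(E1))
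  E2 ← the members of U on which p2 is wrong
  p3 ← learn(j-1, unif(E1 ∪ E2))
  return vote(p1, p2, p3)↑
```

Here unif is the uniform distribution, and unif($\emptyset$) is replaced by unif($U$). The members of $U$ are labeled, so finding $E_1$ and $E_2$ needs no further queries.

A predictor returned at level $j$ is determined by the $3^jn_0$ nodes passed to *fit*, in order. It therefore belongs to a family $G_j$ of at most $N^{3^jn_0}$ predictors, which depends only on the target and the examples.

Call the sample drawn by a call *bad* in the following cases:

- $j=0$, and some member of $\Pi$ with $\mu$-error above $\eta$ is right on the whole sample;
- $j\ge1$, and some member of $G_j$ with $\mu$-error above $\eta$ is wrong on at most $\eta n_j/2$ members of the sample.

**Lemma 2:** Conditionally on everything before it, each sample is bad with probability at most $\gamma$. If no sample drawn during learn($j,\mu$) is bad, the result has $\mu$-error at most $\eta$.

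*Proof*
By Sauer's lemma, the members of $\Pi$ have at most $(N+1)^d$ different sets of errors among the nodes of the examples. A sample at level 0 is thus bad with probability at most $(N+1)^de^{-\eta n_0}\le\gamma$. For $j\ge1$, the Chernoff bound gives $|G_j|e^{-\eta n_j/8}\le\gamma$.

The second claim is proved by induction on $j$, and is immediate for $j=0$. For $j\ge1$, let $E_3$ be the members of $U$ on which $p_3$ is wrong. The induction hypothesis for the first two calls gives
$$|E_1|\le\eta|U|,\qquad |E_2|\le2\eta|U|,\qquad |E_1\cap E_2|\le2\eta|E_1|\le2\eta^2|U|.$$
For the third call it gives
$$|E_3\cap(E_1\cup E_2)|\le\eta|E_1\cup E_2|\le3\eta^2|U|.$$
The vote is wrong only where at least two predictors are wrong. So it is wrong on at most
$$5\eta^2|U|\le15\beta\eta^2n_j=\eta n_j/2$$
pieces. By (E), the returned predictor is wrong on at most $\eta n_j/2$ of the sampled blocks. It belongs to $G_j$ and the sample is not bad, so its $\mu$-error is at most $\eta$. ■

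The vote squares the error, and passing to larger blocks uses up exactly this gain. Each level therefore costs only a factor of three in the number of calls.

The main loop is ordinary boosting [Freund, 1995]. Give every example weight 1. Repeat $R$ times: call learn($h,\mu$) with $\mu$ proportional to the weights, and triple the weight of each example on which the result is wrong. Output the vote of the $R$ results.

**Theorem 1:** Let $\Pi$ have graph dimension at most $d$, and let $\Lambda=\log(2MT/\delta)$. Given any $M$ examples of size at most $T$, the procedure asks
$$O(h\,24^h\,d\,\Lambda^3)=d\,\Lambda^3\,2^{O(\sqrt{\log T})}$$
queries, all on subterms of the examples. With probability at least $1-\delta$, its output is right on all the examples. Counting applications of *fit*, evaluations of step functions and comparisons of values as single operations, its running time is polynomial in $M,T,d$ and $\log(1/\delta)$.

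*Proof*
There are fewer than $3^{h+1}R$ calls, so with probability at least $1-\delta$ no sample is bad. Each round of the main loop then multiplies the total weight by at most $1+2\eta\le3/2$.

An example that is wrong in at least $R/2$ rounds would have weight at least $3^{R/2}$. This would give $3^{R/2}\le M(3/2)^R$, that is, $(4/3)^{R/2}\le M$. That is impossible, since $(4/3)^{5/2}>2$. So the final vote is right on every example.

We have $R=O(\Lambda)$, $n_0=O(\beta d\Lambda)$ and $n_j=O(3^j\beta^2d\Lambda^2)$. For $j\ge1$ there are $3^{h-j}R$ calls at level $j$, each asking at most $3\beta n_j$ queries. Calls at level 0 ask none. Summing over $j$ gives the stated bound.

A predictor of level $j$ is evaluated by running each of its $3^j$ step functions once at each node. The time bound follows. ■

Generalization follows by sample compression [Littlestone and Warmuth, 1986].

**Lemma 3:** Fix a rule that builds a hypothesis from a sequence of at most $k$ nodes of the examples, using only their steps and true values. For $M\ge k$ independent examples, the probability that some such hypothesis is right on all of them and has error above $\varepsilon$ is at most $(MT+1)^ke^{-\varepsilon(M-k)}$.

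*Proof*
There are at most $(MT+1)^k$ sequences of pairs (example number, node number). Fix one, and condition on the examples that it mentions. The hypothesis is now fixed, and at least $M-k$ examples are independent of it. ■

**Theorem 2:** Structural programs whose step class has graph dimension at most $d$ have an $(\varepsilon,\delta)$-correct learner that uses $Q/\varepsilon$ examples and $Q$ queries, where
$$Q=d\cdot2^{O(\sqrt{\log T})}\cdot\operatorname{polylog}\frac{2d}{\varepsilon\delta}.$$
Its hypotheses are nested votes of step functions. It runs in polynomial time in the sense of Theorem 1.

*Proof*
Run the procedure with confidence parameter $\delta/2$. Its output is determined by $k=3^hRn_0=O(6^hd\Lambda^2)$ nodes. The bound of Lemma 3 is at most $\delta/2$ once $M\ge C\,6^hd\Lambda^3/\varepsilon$, for a suitable constant $C$. Since $\Lambda$ grows only logarithmically with $M$, this holds for some
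$$M=\varepsilon^{-1}\,6^hd\cdot\operatorname{polylog}(dT/\varepsilon\delta).$$
Powers of $\log T$ are absorbed by $2^{O(\sqrt{\log T})}$. Theorem 1 bounds the queries. ■

## 3 A Lower Bound for Every Learner

The hard guard is a threshold $g_\theta(z)=[z\le\theta]$ on bit strings in lexicographic order. We divide $\theta$ into $L$ long digits. A program that holds a prefix of $\theta$ can read the next digit by binary search.

Our program reads all the digits, but it holds a long prefix only at a few hidden times. We will show that each query gains only a constant number of digits.

### 3.1 A program that hides its informative calls

Fix $r\ge1$ and put $L=2^r$. Let $b$ be the power of two with $32rL\le b<64rL$.

**Rounds.** The *rounds* are the tuples $t=(i_r,s_r,\dots,i_1,s_1)$ with $0\le i_j<b$ and $s_j\in\{0,1\}$, in lexicographic order. There are $J=(2b)^r$ of them. Define
$$\mathrm{pos}(t)=1+\sum_j s_j2^{j-1},\qquad \mathrm{mid}_j(t)=2^{j-1}+\sum_{k>j}s_k2^{k-1}.$$
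A *$j$-period* is a maximal set of rounds that agree on $i_r,s_r,\dots,s_{j+1},i_j$. It is an interval, and both $i_j$ and $\mathrm{mid}_j$ are constant on it.

**Digits.** A *digit* is a string of $B=2+\log b+bJ$ bits. It consists of:

- the two bits 01;
- an *address* $a\in\{0,\dots,b-1\}$;
- one *pad bit* for every pair $(x,t)$, where $0\le x<b$ and $t$ is a round.

The threshold is $\theta=y_1\cdots y_L$, where the digits are independent and uniform. We write $a_m$ for the address of $y_m$, and $P(x,t)$ for the pad bit $(x,t)$ of $y_{\mathrm{pos}(t)}$. A string of digits is *true* if it is a prefix of $\theta$.

The coordinate $i_j$ of a round is a guess for the address of digit number $\mathrm{mid}_j(t)$. Round $t$ *fits* a string $w$ of at least $\mathrm{pos}(t)-1$ digits if, for each $j$ with $s_j=1$, digit number $\mathrm{mid}_j(t)$ of $w$ has address $i_j$. This makes sense because $s_j=1$ implies $\mathrm{mid}_j(t)<\mathrm{pos}(t)$.

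**Reading.** Let $w$ consist of fewer than $L$ digits. To *read after* $w$, start with the empty string $u$ and, $B$ times, append to $u$ the bit $g_\theta(w\,u\,1\,0\cdots0)$. The argument is filled with zeros to length $LB$.

If $w$ is true, the result is the next digit of $\theta$. Otherwise the result is $0^B$ or $1^B$, and neither is a digit.

**States.** A state is either a final state $(x,o)$, which never changes, or a tuple $(x,t,R_1,\dots,R_r,o,u)$. Here:

- $0\le x<b$, $t$ is a round, and $o$ is a bit;
- $u$ holds the fewer than $B$ bits read so far in the round;
- the register $R_j$ is either blank or a string of $\mathrm{mid}_j(t)$ digits whose last address is $i_j$.

Round $t$ takes exactly $B$ moves, as follows.

1. The *source* $w$ is the empty string if $\mathrm{pos}(t)=1$. Otherwise it is $R_j$, for the least $j$ with $s_j=1$. A nonblank source has $\mathrm{pos}(t)-1$ digits.
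2. If the source is blank, or $t$ does not fit it, append zeros to $u$ and go to item 5 after the last move. Otherwise read after $w$, one bit per move.
3. If the result is a digit $y$, the round *fires*, and pad bit $(x,t)$ of $y$ is added to $o$ modulo 2.
4. If $\mathrm{pos}(t)<L$, the *target* is $R_k$, for the least $k$ with $s_k=0$. Then $\mathrm{mid}_k(t)=\mathrm{pos}(t)$. If the round fires and $y$ has address $i_k$, set $R_k$ to $wy$.
5. Pass to the next round, empty $u$, and blank every $R_j$ whose $j$-period has ended. After the last round, pass to $(x,o)$.

Each move uses the guard at most once, so this is a scheme. Its constants are the states, and its only other symbol is a unary *tick*. The value of $\mathit{tick}^n(q)$ is the state reached from $q$ after $n$ moves. Thus a query may run the program from any state for any time.

The hard distribution chooses $x$ uniformly. It applies $BJ$ ticks to the state with this $x$, the first round, blank registers, $o=0$ and empty $u$. These terms have size
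$$BJ+1\le2bJ^2=(2b)^{2r+1}.$$

### 3.2 What one query can reveal

Call a round *active* if it fits $\theta$. Whether a round at position $m$ is active depends only on $a_1,\dots,a_{m-1}$. Every position has an active round.

Let $t$ be active with $\mathrm{pos}(t)>1$, and let $R_j$ be its source. Exactly one active round in the same $j$-period has target $R_j$. Indeed, such a round must have $s_j=0$ and $s_k=1$ for all $k<j$, and being active fixes every $i_k$ with $k<j$. The conditions for $k>j$ are those of $t$.

Call this round the *parent* of $t$. It precedes $t$ and has position $\mathrm{pos}(t)-1=\mathrm{mid}_j(t)$. The address of the digit at that position is $i_j$, because $t$ is active. The active rounds now form a forest whose roots have position 1.

A *run* is a sequence of complete rounds, starting from an arbitrary state with empty $u$. Its *endpoints* are its first round and the round following its last one, if there is such a round.

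**Lemma 4:** A round $t$ of a run fires if and only if it is active and one of the following holds:

- $\mathrm{pos}(t)=1$;
- its parent fired in this run;
- its source $R_j$ was true at the start of the run, and the run started in the $j$-period of $t$.

Every string written into a register during a run is true.

*Proof*
A round fires exactly when its source is true and it fits the source. It is then active, and it reads the correct digit. So all writes are true, and a true register stays true until its period ends.

A true source $R_j$ was either present from the start or written during the current $j$-period. In the second case the writer is an active round with target $R_j$, hence the parent. Conversely, if the parent fires, it reads a digit with address $i_j$ and writes $R_j$. ■

In particular, every active round fires on an input from the hard distribution. The output on input $x$ is $(x,o(x))$, where $o(x)$ is the sum modulo 2 of $P(x,t)$ over all active rounds $t$.

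For an active round $t$, let $Z(x,t)$ be the sum modulo 2 of $P(x,t')$ over $t$ and all its descendants $t'$. Write $Z_m(x)$ for the list of the bits $Z(x,t)$, with $t$ active at position $m$. Let
$$K_m=\bigl(y_1,\dots,y_{m-1},\ (Z_m(x))_{0\le x<b}\bigr).$$

**Lemma 5:**
(a) For $m<L$, the list $Z_m(x)$ is determined by $y_1,\dots,y_m$ and $Z_{m+1}(x)$. In particular, $K_{m+1}$ determines $K_m$.
(b) Given $K_m$, the addresses $a_m,\dots,a_L$ are independent and uniform.

*Proof*
(a) The bit $Z(x,t)$ is $P(x,t)$ plus the bits $Z(x,t')$ for the children $t'$ of $t$. The children of rounds at position $m$ are determined by $a_1,\dots,a_m$.

(b) Fix all addresses and all digits other than $y_m$. Each bit $Z(x,t)$ at position $m$ is then its own pad bit of $y_m$ plus a constant. These bits are therefore independent and uniform, whatever $a_m,\dots,a_L$ are. Their index set depends only on $y_1,\dots,y_{m-1}$. ■

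We now give the learner two *primitive* queries:

- Read($w$) returns the result of reading after $w$.
- Jump($q,n$) returns the state at the end of the run of $n$ rounds from $q$.

Read($w$) determines every comparison that a round with source $w$ can make, even from an arbitrary partial string $u$. If $w$ is true, all these comparisons are decided by the next digit. If not, they all have the same outcome. An ordinary query can thus be answered with a Read for its first partial round, a Jump, and a Read for its last partial round. An example can be produced with one Jump.

**Definition 4:** Read($w$) is *lucky at $m$* if $w$ has an $m$-th digit and its address is $a_m$. A Jump is *lucky at $m$* if one of its endpoints $t$ has a coordinate $i_j$ with $\mathrm{mid}_j(t)\ge m$ and $i_j=a_{\mathrm{mid}_j(t)}$. ■

**Lemma 6:** If a Read is not lucky at $m$, its answer can be computed from $y_1,\dots,y_m$. If a Jump from a state with first component $x$ is not lucky at $m$, its answer can be computed from $y_1,\dots,y_{m-1}$ and $Z_m(x)$.

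*Proof*
For Read($w$), either $w$ has fewer than $m$ digits, or it differs from $\theta$ within the first $m$ digits. In both cases $y_1,\dots,y_m$ determine the result.

Consider a Jump that is not lucky at $m$. A register with at least $m$ digits is not true at the start, because its last address is wrong. By Lemma 4, a round at a position above $m$ therefore fires only if its parent does. The same lemma shows that $y_1,\dots,y_{m-1}$ determine which rounds at positions up to $m$ fire.

Suppose that a round $t'$ at position at least $m$ fires, and let $t$ be a child of $t'$ with source $R_j$. We claim that $t$ belongs to the run. Otherwise the second endpoint lies after $t'$ and no later than $t$, hence in their common $j$-period. There $\mathrm{mid}_j=\mathrm{pos}(t')\ge m$ and $i_j=a_{\mathrm{mid}_j}$, so the Jump would be lucky. Thus $t$ belongs to the run, and it fires by Lemma 4.

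Consequently, the rounds that fire at positions at least $m$ form complete subtrees rooted at position $m$. The change in $o$ is the sum of $P(x,t)$ over the fired rounds at positions below $m$, plus the sum of $Z(x,t)$ over the fired rounds at position $m$.

It remains to compute the final registers. Those with fewer than $m$ digits are determined by the initial state and the rounds at positions below $m$. One with at least $m$ digits cannot have been written in its current period, since a write requires the correct address and would make the second endpoint lucky. It keeps its initial content if its period has not changed, and is blank otherwise. ■

**Lemma 7:** After fewer than $L$ primitive queries, any randomized learner predicts $o(x)$ for a fresh uniform $x$ with probability less than $0.58$. The probability is over $\theta$, $x$ and the learner's coins.

*Proof*
Fix the coins. Consider a simulated interaction in which the $m$-th query is answered by the rule of Lemma 6 for $m$, whether or not it is lucky. Where the rule does not apply, extend it in any fixed way using the same data.

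By Lemma 5(a), the $m$-th simulated query is a function of $K_m$. It guesses at most $2r$ addresses at positions at least $m$. By Lemma 5(b), it is lucky at $m$ with probability at most $2r/b$. If no simulated query is lucky, the real and simulated interactions coincide. They therefore differ with probability at most $2rL/b\le1/16$.

Now fix all addresses and the digits $y_1,\dots,y_{L-1}$. By Lemma 5(a), the simulation depends on the remaining randomness only through $Z_L(x')$, for the fewer than $L$ values $x'$ that occur in its Jumps.

Rounds at position $L$ have no children. The lists $Z_L(x')$ thus consist of pad bits of $y_L$, and they are uniform and independent for different $x'$. For any $x$ that the simulation has not used, $o(x)$ is a fixed bit plus the sum of the nonempty list $Z_L(x)$. It is therefore uniform, given the simulated interaction.

The simulated learner succeeds with probability at most $1/2+L/(2b)\le1/2+1/64$. Adding $1/16$ gives less than $0.58$. ■

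**Theorem 3:** Let $d,r\ge1$ and $T\ge(128\,r\,2^r)^{2r+1}$. There is a scheme on lists, with a guard class of VC dimension at most $d$, for which every $(1/10,1/10)$-correct learner has cost greater than $d\,2^r/24$. Hence the cost is at least
$$d\cdot2^{(1/\sqrt2-o(1))\sqrt{\log T}}.$$
This holds for learners with unbounded time and arbitrary hypotheses, which know the distribution and may query any term.

*Proof*
Add to the state an index $k\in\{1,\dots,d\}$ that never changes. Use the guards $g(k,z)=[z\le\theta_k]$, with independent random thresholds $\theta_1,\dots,\theta_d$ as above. Two points with the same index cannot be shattered, so the VC dimension is at most $d$. The hard distribution now also chooses $k$ uniformly. Its terms have size at most $(2b)^{2r+1}\le T$.

A learner of cost at most $dL/24$ can be implemented with at most $dL/8$ primitive queries, each concerning one index. In every execution, at most $d/8$ indices receive $L$ or more of them.

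For a fixed $k$, we obtain a learner for a single threshold. It simulates the other indices with its own coins, and stops before the $L$-th query on index $k$. Lemma 7 applies to this learner. Averaging over $k$, the original learner predicts a fresh output with probability less than $0.58+1/8$. A $(1/10,1/10)$-correct learner does so with probability at least $0.81$, which is a contradiction.

Finally, the largest $r$ allowed by $T$ satisfies $\log T=(2+o(1))r^2$. ■

## 4 Results

The two bounds classify all guard classes. Let $c_H(T)$ be the supremum, over all schemes, of the least cost of a $(1/10,1/10)$-correct learner for guards in $H$.

We use two known facts about the Littlestone dimension.

- If $H$ has finite Littlestone dimension $\lambda$, a deterministic on-line predictor makes at most $\lambda$ mistakes on every sequence labeled by a member of $H$. It can be assumed to change only after a mistake [Littlestone, 1988].
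- If the dimension is infinite, then for every $n$ there are points $z_0,\dots,z_n$ and guards $g_0,\dots,g_n\in H$ with $g_j(z_i)=[i\le j]$. This is due to Shelah and Hodges; see [Alon *et al.*, 2019, Theorem 3].

**Theorem 4:** For every class $H$ of guards, and structural programs on lists and binary trees:

1. If $H$ has finite Littlestone dimension, then $c_H(T)=O(\log T)$.
2. If $H$ has finite VC dimension and infinite Littlestone dimension, then $c_H(T)=2^{\Theta(\sqrt{\log T})}$.
3. If $H$ has infinite VC dimension, then $c_H(T)$ is infinite.

*Proof*
Case 1 is the classical argument mentioned in the introduction. Let $\hat g$ be the current guard of the on-line predictor, and suppose that its program is wrong on an example. Use Lemma 1 with $\beta=2$. By (E), if the program is wrong on a labeled block, it is wrong on one of its pieces, and at most six queries find such a piece.

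After $O(\log T)$ queries we reach a single step $s$ on which the program is wrong. Then $\hat g$ is wrong at $\mathrm{test}(s)$, and we report this mistake to the predictor. This happens at most $\lambda$ times. The final guard is determined by at most $\lambda$ nodes, so $O(\log T)$ examples suffice by Lemma 3.

In case 2, Theorem 2 gives the upper bound. For the lower bound, use Theorem 3 with $d=1$. Replace the $i$-th bit string of length $LB$ by the point $z_i$, and the $j$-th threshold by $g_j$.

In case 3, let the constants be the points of a shattered set, and let each return its guard bit. Choose the bits and the input uniformly. A learner of cost $V$ sees at most $V$ bits, and cannot predict the others. The set can be arbitrarily large. ■

Case 2 contains comparisons with an unknown real constant, and linear inequalities in any fixed number of real variables.

Structural recursion is essential for the upper bound. FILP also permits programs in which a guard determines the argument of the next call, and for these a linear number of values can be unavoidable.

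**Theorem 5:** For every $n$ there is a tail-recursive functional program, with one unknown threshold guard and derivations of at most $n+1$ calls, for which every $(1/10,1/10)$-correct learner has cost at least $n/4$.

*Proof*
Let $\theta\in\{0,1\}^n$ be uniform. For $1\le x\le n$ and a bit string $w$ of length at most $n$, define $f(x,w)$ as follows. If $|w|=n$, return bit $x$ of $w$. Otherwise return $f(x,wc)$, where $c=g_\theta(w10\cdots0)$. The inputs have uniform $x$ and empty $w$, so their outputs are the bits of $\theta$.

Every example and every answer supplies at most one bit of information about $\theta$. A correct learner predicts a random bit of $\theta$ with error at most $0.19$. By Fano's inequality and the concavity of the binary entropy $H_2$, this takes at least $n(1-H_2(0.19))>n/4$ bits of information. ■

Table 1 collects the worst-case costs. In the last row, $T$ is the number of calls in a derivation.

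| *recursion* | *guard class* | *examples and queries* |
|---|---|---|
| structural | finite Littlestone dimension | $O(\log T)$ |
| structural | finite VC dimension, infinite Littlestone dimension | $2^{\Theta(\sqrt{\log T})}$ |
| structural | infinite VC dimension | unbounded |
| guard selects the next call | one threshold | $\Omega(T)$ |

Table 1.

## 5 Conclusion

We have reached three conclusions about example completion.

First, for structural programs with a step class of bounded graph dimension, almost all of it can be avoided. A subpolynomial number of the queries that FILP would ask is enough. Evaluation remains extensional at the boundaries of the blocks and becomes intensional inside them, and no backtracking is needed.

Second, what remains cannot in general be reduced to a polylogarithmic number of queries. In the worst case, one comparison with an unknown constant forces $2^{\Omega(\sqrt{\log T})}$ values. The VC dimension of a guard class decides whether learning is always possible, and its Littlestone dimension decides whether a logarithmic number of values always suffices.

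Third, the position of the guard matters. When it selects the next call, the cost can be linear in the length of a derivation.

These results have limits. The procedure outputs a vote of step functions, which need not belong to the given class, and its efficiency depends on the consistency oracle. The lower bound uses a scheme built for each $T$, with very large values, so particular schemes may be much easier. Finally, the constant multiplying $\sqrt{\log T}$ in the exponent is only located between $1/\sqrt2$ and $\log 24$.
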